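# On the Approximability of Minimax Clustering under KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ probability distributions on $d$ outcomes, minimax KL clustering asks for $k$ centers that minimize the largest Kullback–Leibler (KL) divergence from an input to its nearest center. The known approximation ratio is $O(\min\{\log n,\log d\})$, while the known hardness factor is a small constant. We give a randomized polynomial-time $O(\sqrt{\log n})$-approximation. We also show that, under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has ratio $o(\sqrt{\log n}/\log\log n)$ or $o(\log d/(\log\log d)^2)$. Under this hypothesis, the approximability of the problem is therefore determined in each parameter up to doubly logarithmic factors. The same lower bounds hold for KL $k$-means, and nearly the same bounds hold for minimum entropy impurity.

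## 1 Introduction

Clustering of probability distributions is a basic step in many learning methods. It is used to group words (Dhillon et al., 2003) and to merge the values of a categorical attribute in a decision tree (Chou, 1991). The usual measure of dissimilarity is the KL divergence.

When every input has to be represented well, one minimizes the largest divergence to the nearest center. This amounts to choosing $k$ codes so that each of $n$ sources has small redundancy under one of them. The optimum is the KL covering radius of the family, a central quantity in density estimation (Yang and Barron, 1999).

In a metric space, a greedy algorithm solves the minimax problem within a factor of two. Much less is known for KL divergence, which has no triangle inequality. Chaudhuri and McGregor (2008) gave the first algorithms for general inputs, with ratio $O(\min\{\log n,\log d\})$ for the maximum divergence and $O(\log n)$ for the total divergence. Ackermann et al. (2011) showed that the minimax problem is NP-hard to approximate within $3.32$. Cicalese et al. (2019) proved APX-hardness for total divergence and for entropy impurity, and gave an $O(\log^2\min\{d,k\})$-approximation for the latter. These results leave open whether the best ratio for minimax clustering is constant, logarithmic, or in between.

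In this paper, we show that under Gap-ETH it is $\sqrt{\log n}$, up to a factor $\log\log n$. The algorithm learns candidate centers from short samples of the inputs, using the progressive mixture estimator (see Yang and Barron, 1999). It then bundles the candidates by linear programming. The lower bound is a worst-case reduction, and it applies to all three criteria.

The reduction draws on several known ideas. Feige and Kilian (1998) used zero knowledge to prove hardness of a covering problem, and our local encoding is in the style of Ishai et al. (2003). We use the list-decoding argument of Zyablov and Pinsker (1981) and the conditioning method of Raghavendra and Tan (2012). We also combine subspace designs with a discrete Brascamp–Lieb inequality, as Brakensiek et al. (2025) did for list recovery.

## 2 KL Clustering and Approximability

### 2.1 Criteria for Clustering

For distributions $p,c$ on $[d]$, let
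$$D(p\|c)=\sum_y p_y\ln\frac{p_y}{c_y},\qquad \delta(p,c)=\sum_y(\sqrt{p_y}-\sqrt{c_y})^2 .$$
The function $\delta$ is convex, $\sqrt\delta$ is a metric, and $\delta\le D$. Conversely,
$$p\le uc\ \text{ coordinatewise}\quad\Longrightarrow\quad D(p\|c)\le(9+4\ln u)\,\delta(p,c).\tag{1}$$
This holds because $x\ln x-x+1$ is at most $9(\sqrt x-1)^2$ for $x\le4$, and at most $4(\sqrt x-1)^2\ln x$ for $x\ge4$.

The *ball* with center $c$ and radius $\rho$ is $\{p:D(p\|c)\le\rho\}$. Given $n$ inputs and $k$ arbitrary centers $c_j$, the cost of an input $p$ is $\min_jD(p\|c_j)$.

- *Minimax KL clustering* minimizes the largest cost.
- *KL $k$-means* minimizes the average cost.
- *Minimum entropy impurity* minimizes the average cost plus the average entropy of the inputs. Equivalently, it minimizes the size-weighted average entropy of the cluster means.

### 2.2 The Complexity Assumption

**Definition 1 (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017).** There are constants $\gamma,\epsilon_0\in(0,1)$ and $\kappa$ for which the following holds. Consider 3CNF formulas with $m$ clauses in which each variable occurs at most $\kappa$ times. No randomized algorithm with running time $O(2^{\epsilon_0m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

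We call formulas of the second kind *far*. The bound on occurrences loses no generality (Papadimitriou and Yannakakis, 1991).

### 2.3 Known Results That We Use

- **Curves** (Elkies et al., 2004). There is an absolute constant $c_1>0$ such that, for every prime $q$ and all large $g$, some curve of genus $g$ over $\mathbb F_q$ has at least $c_1g\log q$ rational points.
- **Expanders** (Broder et al., 1999). For even $4\le\Delta=o(\sqrt s)$, some $\Delta$-regular graph on $s$ vertices has all nontrivial normalized eigenvalues of absolute value $O(\Delta^{-1/2})$.
- **Lower tails** (Janson, 1990). Let $X=\sum_uI_u$, where each $I_u$ is a product of some of a family of independent indicators. Let $\bar\Delta$ be the sum of $E[I_uI_{u'}]$ over ordered pairs that share an indicator, including $u=u'$. Then $\Pr[X\le EX/2]\le\exp(-(EX)^2/(8\bar\Delta))$.
- **Covers** (Lovász, 1975). If a set system on $N$ elements has a fractional cover of mass $\phi$, it has a cover by at most $\phi(1+\ln N)$ sets.

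## 3 Theoretical Results

We first give the algorithm and then the lower bound.

### 3.1 An $O(\sqrt{\log n})$-Approximation

Put $a=\lceil\sqrt{\ln n}\rceil$ and $R=\lceil8e^{2a}\ln n\rceil+1$. Fix an optimal minimax clustering, and let $\rho>0$ be at least its cost.

**Lemma 2.** *Given $\rho$, one can compute in randomized polynomial time a list $\mathcal C$ with the following property. With probability $1-o(1)$, each optimal cluster is covered by $R$ balls of radius $2a\rho$ with centers in $\mathcal C$.*

**Proof.** Let $L=\lceil a/\rho\rceil$. A *sample* $U$ from $p$ is a sequence of independent draws from $p$ whose length is uniform in $\{0,\dots,L-1\}$. Let $c(U)$ be the posterior mean of the inputs given $U$, under the uniform prior. By the chain rule, every input $p$ satisfies
$$E\,D(p\|c(U))=\frac1L\,D\Big(p^{\otimes L}\,\Big\|\,\frac1n\sum_{p'}p'^{\otimes L}\Big)\le\frac{\ln n}{L}\le a\rho .$$

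Let $S$ be a nonempty subset of an optimal cluster with center $c^*$. Draw $p$ uniformly from $S$, and draw $U$ from $p$. The event $D(p\|c(U))\le2a\rho$ has probability at least $1/2$. Comparing $U$ with a sample from $c^*$ gives $I(p;U)\le(L-1)\rho\le a$.

Let $\theta$ be the probability of the same event under the product of the marginals of $p$ and $U$. By data processing, $\frac12\ln(1/\theta)-\ln2\le a$, so $\theta\ge e^{-2a}/4$. Hence, with probability at least $e^{-2a}/8$, the ball around $c(U)$ covers an $e^{-2a}/8$ fraction of $S$. Drawing $p$ from all inputs lowers this probability by a factor of at most $n$.

Form $\mathcal C$ from $R$ rounds of $n^2$ such draws. In each round, take $S$ to be the part of the cluster not yet covered. Except with probability $nR\exp(-ne^{-2a}/8)=o(1)$, every round supplies a suitable center for every cluster. After $R$ rounds nothing remains. ∎

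**Theorem 3.** *Minimax KL clustering has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.*

**Proof.** If there are at most $k$ distinct inputs, the optimum is zero. Otherwise it lies between $\min_{p\ne p'}\delta(p,p')/4$ and $\ln n$. By trying powers of two, we may assume that $\rho$ lies between the optimum and twice the optimum.

Choose a maximal set of inputs, called *hubs*, with pairwise $\delta>4\rho$. For a hub $h$ and $c\in\mathcal C$, let $G_{h,c}$ be the set of inputs with $\delta(p,h)\le16\rho$ and $D(p\|c)\le2a\rho$. Find real numbers $x_{h,c}\ge0$ and $k_h\ge1$ such that
$$\sum_hk_h\le k,\qquad \sum_cx_{h,c}\le Rk_h\ \ \text{for all }h,\qquad \sum_{G_{h,c}\ni p}x_{h,c}\ge1\ \ \text{for all }p.$$

This linear program is feasible. Two points of an optimal cluster have $\delta\le4\rho$, so a cluster contains at most one hub. Assign each cluster to the hub it contains, or else to a hub within $4\rho$ of one of its points. All its points then have $\delta\le16\rho$ from that hub. Let $k_h$ count the clusters assigned to $h$, and apply Lemma 2.

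Keep each set $G_{h,c}$ with probability $\min\{1,3x_{h,c}\ln n\}$. With high probability all inputs are covered, and each hub keeps at most $6Rk_h\ln n$ sets. Divide the sets of hub $h$ into $\lfloor k_h\rfloor$ bundles of at most $u=\lceil12R\ln n\rceil$ sets. There are at most $k$ bundles in all.

We show that the union of a bundle lies in a ball of radius $O(a\rho)$. By the minimax theorem, it suffices to bound $\min_cE\,D(p\|c)$ for an arbitrary random element $p$ of the union. Let $J$ index a set of the bundle containing $p$, and put $m_J=E[p\mid J]$. Let $\bar m$ be the unweighted average of these at most $u$ means.

By convexity, $m_J$ and $\bar m$ both have $\delta\le16\rho$ from the hub, so $\delta(m_J,\bar m)\le64\rho$. Also $m_J\le u\bar m$. Since the mean minimizes expected divergence, (1) gives
$$E\,D(p\|\bar m)=E\,D(p\|m_J)+E\,D(m_J\|\bar m)\le2a\rho+64\rho(9+4\ln u)=O(a\rho).$$
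The best center of each bundle can be found to additive accuracy $\rho$ by convex programming. ∎

**Remark (Precision).** The length $L$ can be exponential in the bit length of the input. However, $c(U)$ depends only on the outcome counts, which can be sampled in time polynomial in $d$ and $\log L$ (Farach-Colton and Tsai, 2015). Likelihoods are kept as logarithms. Rounding the coordinates of a center upward by at most $\epsilon$ and renormalizing increases any divergence by at most $d\epsilon$.

### 3.2 Hardness of Approximation

**Theorem 4.** *Assume Gap-ETH. No randomized polynomial-time algorithm approximates minimax KL clustering or KL $k$-means within*
$$o\!\left(\frac{\sqrt{\log n}}{\log\log n}\right)\qquad\text{or within}\qquad o\!\left(\frac{\log d}{(\log\log d)^2}\right).$$
*For minimum entropy impurity, the same holds with one more $\log\log$ factor in each denominator.*

The proof occupies the rest of this section. Each input will correspond to a codeword of length $s\approx\sqrt m/\log m$. A satisfying assignment yields large sets of codewords that take only $O(1)$ values at each position, and these sets have constant radius. Zero knowledge ensures that such sets cover all the inputs.

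In the other direction, a ball of radius $\Theta(s)$ may use exponentially many values at a position. Random colors reduce this number to $e^{O(\log^2s)}$. After that, we can decode an assignment from any ball that contains many codewords.

The constants are chosen in the following order.

1. Put $\eta=\gamma/30$ and $\xi=\eta/20$.
2. Take a large prime $q$, and write $\mathbb F=\mathbb F_q$.
3. Take integers $b>2$ and $C_0$ with $b/(b-2)\le1+\eta/4$ and $q^2(2/3)^{\eta C_0/32-2}\le1/2$.
4. Take a large integer $C$. Put $t=bq^C$, and let $w$ be given by Lemma 5.
5. Take $M$ with $w(1-1/w)^{\eta M/16}\le\eta/4$.
6. Take an arbitrarily large multiple $B$ of $w^M$.
7. Put $r_0=\lceil2q^{bB+M}/\eta\rceil$ and $r=\lceil(r_0+4)/\xi\rceil$.

We need three lemmas, whose proofs are given in the Appendix.

**Lemma 5.** *There is $w=w(t,\kappa)$ such that a formula can be encoded by $w$ unknowns in $\mathbb F$ per clause, called wires, and a set of checks. Each check involves at most four wires, from one clause or from two clauses that share a variable. For every set $I$ with at most $t$ wires per clause, there is a polynomial-time samplable distribution $\mathsf S_I$ on $\mathbb F^I$, and the following hold.*

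*(a) Samples from $\mathsf S_I$ satisfy every check contained in $I$.*

*(b) If the formula is satisfiable, a single distribution on all wires has marginal $\mathsf S_I$ for every such $I$.*

*(c) If the wires of some clauses can satisfy all checks among them, then these clauses are simultaneously satisfiable.*

A *symbol* is an element $(P,a)$ of $\Sigma=\mathbb F^{bB}\times\mathbb F^M$. We call $P$ its query and $a_1,\dots,a_M$ its answers. The *deficiency* of a set $A\subseteq\Sigma$ is $\operatorname{def}(A)=\log_q(|\Sigma|/|A|)$.

**Lemma 6.** *For large $B$ there are linear maps $T_1,\dots,T_M:\mathbb F^{bB}\to\mathbb F^B\times\mathbb F^B$ with the following properties. Write $\pi_j(P,a)=(T_jP,a_j)$.*

*(a) For $P\ne0$, the second half of $T_jP$ vanishes for at most $b$ indices $j$.*

*(b) Let $\nu\in\{1,2\}$, and let $A_1,\dots,A_{C_0}\subseteq\Sigma$ have deficiency at most $(\nu-\eta)M$. Then, for at least $\eta M/16$ indices $j$, the set*
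$$\bigcup_{y_1\in A_1,\dots,y_{C_0}\in A_{C_0}}\operatorname{span}\{\pi_j(y_1),\dots,\pi_j(y_{C_0})\}$$
*contains a subspace of $\mathbb F^{2B+1}$ of codimension less than $\nu$.*

**Lemma 7.** *For large $s$ there is a regular graph $\Gamma$ on $[s]$, of degree $\Delta=O(\log^2s)$, with the following property. In every linearly ordered set of at least $(1-\xi/8)s$ vertices, some vertex reaches at least $(1-\xi/2)s$ vertices by descending paths of length $O(\log s)$.*

### 3.3 Construction of the Instances

By dropping fewer than $B$ clauses, assume that $B$ divides $m$. Put
$$s=\Big\lfloor\frac{\epsilon\sqrt m}{\ln m}\Big\rfloor,\quad \mu=\frac{Cm}{Bs},\quad \ell=\lceil(1+3\eta)M\mu\rceil,\quad \Lambda=\mathbb F^\ell,\quad N=q^{s\ell}.$$
The constant $\epsilon$ is chosen last. Taking it small makes $\ell/(\Delta s)$ exceed any desired constant. For large $m$,
$$\log N\le \frac{2MC\log q}{B}\,m.\tag{2}$$

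**Words.** Take a curve of genus $\lfloor\xi s\rfloor$ with more than $s$ rational points. Let $\mathcal G,\mathcal U\subseteq\mathbb F^s$ be its one-point codes of degrees $\lceil2\xi s\rceil$ and $\lfloor(1-4\xi)s\rfloor$. By the Riemann–Roch theorem and the degree bound on zeros:

- $\dim\mathcal G\ge\xi s$, and a nonzero element of $\mathcal G$ has at most $3\xi s$ zeros;
- $\dim\mathcal U\ge(1-5\xi)s$;
- the code $\mathcal V$ spanned by coordinatewise products of elements of $\mathcal G$ and $\mathcal U$ has distance at least $\xi s$.

Codes with these properties, and the graph $\Gamma$, can be found by exhaustive search in time $2^{O(s^2)}=2^{o(m)}$.

A *word* is an element $v$ of $\mathcal V^\ell$, viewed as $(v_1,\dots,v_s)\in\Lambda^s$. There are at most $N$ words, and two distinct words differ in at least $\xi s$ positions. We identify $v$ with the uniform distribution on $\{(i,v_i):i\in[s]\}\subseteq[s]\times\Lambda$.

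**Packs and slots.** Divide the clauses into *packs* of size $B$. Label the clauses of each pack by maps $[M]\to[w]$, using every map equally often.

A *table* for a pack consists of rows $z_1,\dots,z_M\in\mathbb F^{2B}$. Given values for the wires, a random table is formed as follows. The first half of $z_j$ contains, for each clause, the wire that its label assigns to $j$. The second half, called the *pad*, is uniformly random. A symbol $(P,a)$ *agrees* with the table if $a_j=\langle T_jP,z_j\rangle$ for all $j$.

Each pack has $C$ *slots*. Independently, each slot $\sigma$ gets a uniform position $i(\sigma)\in[s]$ and a uniform linear map $F_\sigma:\Lambda\to\Sigma$. A word $v$ places the symbol $F_\sigma v_{i(\sigma)}$ in slot $\sigma$.

Two distinct packs are *linked* if they share a variable or are consecutive. Each pack has at least one and at most $O(1)$ links.

**Weights.** Fix a word $v$. Row $j$ of a pack is *exposed* if the second half of $T_jP$ vanishes for some nonzero $P$ in the span of the pack's $C$ queries. By Lemma 6(a), each pack has at most $t$ exposed rows.

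Let $I$ be the set of wires in exposed rows. Sample these wires from $\mathsf S_I$, set the others to zero, and form random tables. The *weight* $\omega(v)$ is the probability that every symbol of $v$ agrees with the table of its pack.

Let $\mathcal L_j$ be the span of the images under $\pi_j$ of a pack's symbols. We say that $v$ *reads* the value $x$ for a wire if $(\mathbf e,x)\in\mathcal L_j$ for some $j$, where $\mathbf e$ is the unit vector of that wire in row $j$. Such a row is exposed. Hence Lemma 5(a) gives the following.

> **(W)** If $\omega(v)>0$, then no $\mathcal L_j$ contains $(0,1)$. Further, $v$ reads at most one value for each wire, and these values satisfy every check all of whose wires are read.

We estimate the weights by sampling, in time $N^{O(1)}$. With probability $1-o(1)$ this gives, for every power of two $\tau\in[1/(8N),1]$, a set of words $\mathcal T_\tau$ with
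$$\{v:\omega(v)\ge2\tau\}\subseteq\mathcal T_\tau\subseteq\{v:\omega(v)\ge\tau\}.$$

**Colors.** For each edge $ii'$ of $\Gamma$, color the pairs in $\Lambda\times\Lambda$ independently and uniformly with $Q=\lceil e^{3s}\rceil$ colors. The *class* of a word $v$ is the list of the colors of $(v_i,v_{i'})$ over all edges.

**Instances.** For each $\tau$ and each class, let $X$ be the set of words of $\mathcal T_\tau$ in that class, and put
$$k=\big\lfloor|X|/q^{(r_0+3)s}\big\rfloor .$$
The reduction outputs all pairs $(X,k)$ with $k\ge1$.

**Lemma 8.** *With probability $1-o(1)$, the following hold.*

*(a) Every position has at most $(1+\eta)\mu$ slots. All but $o(m)$ linked pairs occupy $2C$ distinct positions. Any two positions occur together in $O(\log^2s)$ linked pairs.*

*(b) For every set of $\alpha s$ positions with $\alpha\ge\xi/4$, all but an $\eta$ fraction of the packs have at least $(1-\eta)\alpha C$ slots in that set.*

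*(c) For every position $i$ and every set $L$ of $r_0$ linearly independent vectors in $\Lambda$,*
$$\sum_{\sigma:\,i(\sigma)=i}\operatorname{def}(F_\sigma L)\le\ell+\eta\mu\le(1+5\eta)M\mu.$$

*(d) For every edge of $\Gamma$ and every color, any $u\le e^s$ vertices span at most $\ell u$ edges of the bipartite graph of that color.*

**Proof.** (a) The first claim is a Chernoff bound. For the second, a linked pair repeats a position with probability $O(1/s)$. For the third, split the links into $O(1)$ matchings and apply a Chernoff bound to each, using $m/s^2=O(\log^2s)$.

(b) For large $C$, the packs fail independently, each with probability at most $\eta/2$. Thus the claim fails for a given set with probability $e^{-\Omega(m)}$, and there are only $2^s$ sets.

(c) Fix $L$ and sets $A_\sigma$ whose deficiencies sum to more than $\ell+\eta\mu$. The images of $L$ are independent and uniform. So they all lie in their sets $A_\sigma$ with probability at most $q^{-r_0(\ell+\eta\mu)}$. There are at most $s\,q^{\ell r_0}2^{2|\Sigma|\mu}$ choices, and $\eta r_0\ge2|\Sigma|$.

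(d) The failure probability is at most $s^2Q\sum_{u\le e^s}(2q^\ell)^u(u^2/Q)^{\ell u}=o(1)$. ∎

### 3.4 Satisfiable Formulas

**Lemma 9.** *If the formula is satisfiable, then with probability at least $0.9-o(1)$ some instance $(X,k)$ is covered by $k$ balls of radius $r\ln q$.*

**Proof.** Draw all wires as in Lemma 5(b), and let $z$ denote the resulting random tables. Let $Z_i\subseteq\Lambda$ be the subspace of values whose symbols at position $i$ all agree with $z$. By Lemma 8(a),
$$\dim Z_i\ge\ell-(1+\eta)M\mu\ge\eta\ell.$$

In an unexposed row, the pad makes $P\mapsto\langle T_jP,z_j\rangle$ a uniform linear function on the span of the queries, whatever the wires are. The wires in exposed rows have law $\mathsf S_I$. Hence
$$\omega(v)=\Pr_z[v\in Z_1\times\dots\times Z_s].\tag{3}$$

**• Sets of small radius.** Fix $z$. For $S\subseteq[s]$, let $\operatorname{rk}(S)$ be the dimension of the projection of $\mathcal U^\ell\cap\prod_iZ_i$ on $S$. Then $\operatorname{rk}(S)\ge\eta\ell|S|-5\xi s\ell$.

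Choose $S_0$ to maximize $\eta\ell|S|/2-\operatorname{rk}(S)$. The maximum is nonnegative, so $|S_0|\le s/2$. Let $\mathcal U_z$ consist of the elements of $\mathcal U^\ell\cap\prod_iZ_i$ that vanish on $S_0$. Its projection on any $S$ disjoint from $S_0$ has dimension
$$\operatorname{rk}(S\cup S_0)-\operatorname{rk}(S_0)\ge\eta\ell|S|/2.$$

Put $\theta=q^{2r-\eta\ell/(2r)}$. Fix such an $S$, and a subspace of dimension at most $r$ for each $i\in S$. For a uniform tuple $(u^1,\dots,u^r)\in\mathcal U_z^r$,
$$\Pr\big[\text{for every }i\in S\text{, a nontrivial combination of }u^1_i,\dots,u^r_i\text{ lies in the }i\text{th subspace}\big]\le\theta^{|S|}.\tag{4}$$
Indeed, there are at most $q^{2r|S|}$ choices of the combinations and their values. For each choice, some $u^l$ has a nonzero coefficient at $|S|/r$ positions or more. Given the other members of the tuple, its values at these positions are prescribed.

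For $\mathbf u\in\mathcal U_z^r$, let $U_i=\operatorname{span}(u^1_i,\dots,u^r_i)$. Call $\mathbf u$ *regular* if $\dim U_i=r$ for all $i\notin S_0$. By (4), at least half of the tuples are regular. For regular $\mathbf u$, define
$$W_{\mathbf u}=\Big\{\Big(\sum_lg^l_iu^l_i\Big)_{i\in[s]}:\ g^1,\dots,g^r\in\mathcal G\Big\}\ \subseteq\ \mathcal V^\ell\cap\prod_iZ_i .$$
An element of $\mathcal G$ that vanishes outside $S_0$ is zero, so $|W_{\mathbf u}|=|\mathcal G|^r\ge q^{\xi rs}$.

Every coset $v+W_{\mathbf u}$ lies in a ball of radius $r\ln q$. The center picks a uniform position $i$ and then a uniform element of $v_i+U_i$.

**• Cosets within one class.** Call the coset *monochromatic* if, for every edge $ii'$, all pairs in $(v_i+U_i)\times(v_{i'}+U_{i'})$ have the same color. Fix $v$ and $z$, and condition on the colors of the pairs $(v_i,v_{i'})$. For each regular $\mathbf u$, being monochromatic then prescribes the colors of $f$ further pairs, where $f$ depends only on $z$.

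Let $X_{v,z}$ count the regular $\mathbf u$ for which $v+W_{\mathbf u}$ is monochromatic. For two regular tuples, let $S=\{i:U_i\cap U'_i\ne0\}$. A prescribed pair shared by the two tuples must belong to an edge that meets $S$. So they share at most $\Delta q^{2r}|S|$ prescribed pairs. By (4),
$$\frac{\bar\Delta}{(EX_{v,z})^2}\le2\sum_{S\ne\emptyset}\big(\theta\,Q^{\Delta q^{2r}}\big)^{|S|}\le4se^{-s}$$
once $\ell/(\Delta s)$ is large enough. There are $2^{O(m)}$ pairs $(v,z)$. By Janson's inequality, with probability $1-o(1)$ all of them satisfy $X_{v,z}\ge EX_{v,z}/2$.

**• The cover.** For each $z$ and each regular $\mathbf u$, consider the monochromatic cosets of $W_{\mathbf u}$ in $\mathcal V^\ell\cap\prod_iZ_i$. Give each of them the mass $\Pr[z]\,Q^f$ divided by the number of regular tuples. By (3), each word $v$ is covered by mass at least $\omega(v)/2$.

Put $\omega_*=\sum_v\omega(v)$. The expected total mass is $\omega_*/|\mathcal G|^r$. With probability at least $0.9$, the total mass is at most ten times this.

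The zero word has weight one, so $\omega_*\ge1$. Thus the words of weight at least $1/(2N)$ carry at least half of $\omega_*$. Grouping them by powers of two, we find $\tau$ with $\omega_*\le O(m)\,\tau|\mathcal T_\tau|$.

Scaling the masses by $2/\tau$ gives a fractional cover of $\mathcal T_\tau$. Hence $\mathcal T_\tau$ is covered by
$$O(m^2)\,|\mathcal T_\tau|/q^{\xi rs}\ \le\ |\mathcal T_\tau|/q^{(r_0+3)s}$$
monochromatic cosets. Each coset lies within one class, so the lemma follows by averaging over the classes. ∎

### 3.5 Far Formulas

**Lemma 10.** *Suppose that the formula is far and that the conclusions of Lemma 8 hold. Then every ball of radius $\xi s/10$ contains fewer than $q^{(r_0+2)s}$ words of positive weight from any one class.*

**Proof.** Suppose that a ball with center $c$ contains at least this many such words.

**• Reducing the number of values.** Let $K$ be the set of pairs $(i,y)$ with $c(i,y)\ge e^{-s}$, so that $|K|\le e^s$. Each word in the ball has at least $(1-\xi/8)s$ of its pairs in $K$. Otherwise its divergence would exceed $\xi s/8-\ln s$.

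Join $(i,y)$ and $(i',y')$ in $K$ if $ii'$ is an edge of $\Gamma$ and $(y,y')$ has the color specified by the class. By Lemma 8(d), every subgraph has average degree at most $2\Delta\ell$. So $K$ has an order in which every vertex has at most $2\Delta\ell$ lower neighbors. Descending paths of length $O(\log s)$ from a given vertex therefore reach only $e^{O(\log^2s)}$ vertices.

Apply Lemma 7 to each word, ordering its positions by the order of its pairs in $K$. At least an $e^{-s}$ fraction of the words have the same starting vertex. Let $\mathcal F$ be this family, and let $K'$ be the set reached from that vertex. Every word of $\mathcal F$ has at least $(1-\xi/2)s$ pairs in $K'$.

For a uniform $v\in\mathcal F$, put $Y_i=v_i$ if $(i,v_i)\in K'$, and $Y_i=\bot$ otherwise. Each $Y_i$ takes at most $e^h$ values, where $1\le h=O(\log^2s)$.

**• Removing correlations.** Call the position set of a linked pair a *tuple* if it has $2C$ elements. There are $\Theta(m)$ tuples, counted with multiplicity.

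Fix a position $i$, and consider the tuples that contain it. By Lemma 8(a), each of them meets only $O(\log^2s)$ of the others outside $i$. So we can greedily divide all but $O(\sqrt s\log^2s)$ of them into groups of $\lceil\sqrt s\rceil$ tuples that pairwise meet only in $i$.

Let $\beta=s^{-1/(8C)}$. Let $S_1,S_2,\dots$ be independent random sets, each containing every position independently with probability $\beta$. Choose $l$ uniformly from $\{0,\dots,J-1\}$, where $J=\lceil\beta^{-1/2}\rceil$, and put $S=S_1\cup\dots\cup S_l$. By the chain rule,
$$E\,I(Y_i;Y_{S_{l+1}}\mid Y_S)\le h/J.$$

With probability at least $1/2$, the set $S_{l+1}$ contains $T\setminus\{i\}$ for some tuple $T$ of a given group. A random choice among these tuples is uniform in the group, by symmetry, and is independent of $S$. Hence $E\,I(Y_i;Y_{T\setminus\{i\}}\mid Y_S)$ has average at most $2h/J$ over the group. The ungrouped tuples contribute $O(hs^{3/2}\log^2s)$ in total over all $i$, while $m\ge s^2$.

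The divergence of the law of $Y_T$ from the product of its marginals is at most $\sum_{i\in T}I(Y_i;Y_{T\setminus\{i\}})$. Conditionally on $Y_S$, its expected average over all tuples is therefore $s^{-\Omega(1)}$.

Also $h|S|=o(s)$ with probability $1-o(1)$, and then $Y_S$ takes only $e^{o(s)}$ values. By the inequalities of Markov and Pinsker, we can fix $S$ and a value of $Y_S$ with two properties:

1. At least $e^{-s}|\mathcal F|\ge q^{(r_0+1)s}$ words remain.
2. On average over the tuples, $Y_T$ is within total variation distance $s^{-\Omega(1)}$ of the product of its marginals.

All probabilities below are conditioned on this value.

**• Choosing lists.** Call position $i$ *active* if $\Pr[Y_i\notin H\cup\{\bot\}]\ge1/h$ for every subspace $H\subseteq\Lambda$ of dimension less than $r_0$. At an inactive position, $Y_i$ has entropy at most $r_0\ln q+2$.

Let $\alpha s$ be the number of active positions. Suppose that $\alpha<\xi/4$. Two words with the same $Y_i$ at all inactive positions then differ in fewer than $\xi s$ positions, so they are equal. The entropy of the word would be at most $s(r_0\ln q+2)$, which contradicts property 1. Hence $\alpha\ge\xi/4$.

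At each active position, independently, draw a list $L_i$ of $r_0$ independent samples of $Y_i$. Condition on the samples being linearly independent vectors, an event of probability at least $h^{-r_0}$.

Call a tuple *free* if every choice of one list element at each of its active positions extends to a word of $\mathcal F$. The probability that a tuple is not free is at most $(r_0h^{r_0})^{2C}$ times its total variation distance. We may therefore fix lists for which all but $o(m)$ tuples are free.

**• Finding good packs.** For a slot $\sigma$ at an active position, put $A_\sigma=F_\sigma L_{i(\sigma)}$. The *load* of a pack is the sum of the deficiencies of its active slots, divided by $\alpha CM$. By Lemma 8(c), the average load is at most $1+5\eta$.

Call a pack *typical* if it has at least $(1-\eta)\alpha C$ active slots and all its links give free tuples. By Lemma 8(a) and (b), at least a $1-2\eta$ fraction of the packs are typical.

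A typical pack has fewer than $C_0$ active slots of deficiency at most $(1-\eta)M$. Otherwise Lemma 6(b), with $\nu=1$, would give a word of $\mathcal F$ with $(0,1)\in\mathcal L_j$, contradicting (W). We take $C$ so large that $4C_0\le\eta\xi C/4$. Then every typical pack has load at least $(1-2\eta)(1-\eta)\ge1-3\eta$.

Call a typical pack *good* if it has at least $4C_0$ active slots of deficiency at most $(2-\eta)M$. The other typical packs have load at least $(1-2\eta)(2-\eta)\ge2-5\eta$. If they form a fraction $\phi$ of all packs, then
$$(1-2\eta)(1-3\eta)+\phi(1-2\eta)\le1+5\eta,$$
so $\phi\le11\eta$. Thus at least a $1-13\eta$ fraction of the packs are good.

**• Decoding.** In each good pack, divide $4C_0$ such slots into four batches of size $C_0$. Apply Lemma 6(b), with $\nu=2$, to each batch. By (W), the resulting subspaces avoid $(0,1)$. Each is therefore the graph of a linear function on $\mathbb F^{2B}$. So, in at least $\eta M/16$ rows, the batch can read any wire through a suitable choice of its list elements.

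All labels $[M]\to[w]$ occur equally often. By the choice of $M$, each batch can therefore read every wire of all but an $\eta/4$ fraction of the pack's clauses. Keep the clauses for which this holds in all four batches. At least $(1-14\eta)m$ clauses are kept.

Give each kept wire a value that the first batch can read. By freeness, readings by different batches of a pack, or of two linked packs, occur together in a single word of $\mathcal F$. By (W), all batches therefore read the same value for a wire. The at most four wires of a check can be read by different batches, so (W) also shows that every check among kept wires holds.

By Lemma 5(c), the kept clauses are simultaneously satisfiable. Since $14\eta<\gamma/2$, this contradicts the assumption that the formula is far. ∎

### 3.6 Proof of Theorem 4

Suppose that the formula is satisfiable. By Lemma 9, with probability at least $0.9-o(1)$, some instance has largest cost, and hence average cost, $O(1)$.

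Suppose that it is far. By Lemma 10 and the choice of $k$, with probability $1-o(1)$, any $k$ balls of radius $\xi s/10$ cover less than half of any instance. So every solution has average cost, and hence largest cost, at least $\xi s/20$.

Each instance has $q^s\le n\le N$ inputs, and dimension $d=sq^\ell$. Therefore
$$\frac{\sqrt{\log n}}{\log\log n}=O(s),\qquad \frac{\log d}{(\log\log d)^2}=O(s).$$
An algorithm with either ratio in the theorem thus has ratio $o(s)$. Running it on every instance distinguishes the two kinds of formulas.

The total time is $2^{o(m)}N^{O(1)}$, where the exponent of $N$ depends on the algorithm but not on $B$. By (2), a large enough $B$ makes this less than $2^{\epsilon_0m}$, contradicting Gap-ETH.

Finally, every input has entropy $\ln s$. The optimal entropy impurity is therefore $O(\log s)$ in the first case and $\Omega(s)$ in the second. This loses one further $\log\log$ factor. ∎

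**Remark (The remaining gap).** The factor $\log\log n$ between Theorems 3 and 4 comes from the degree of $\Gamma$, through the requirement that $\ell/(\Delta s)$ be large. All other losses in the reduction are constant.

## 4 Conclusion

We gave an $O(\sqrt{\log n})$-approximation for minimax KL clustering of arbitrary distributions. Under Gap-ETH, this ratio is optimal up to a factor $\log\log n$, and the earlier ratio $O(\log d)$ is optimal up to a factor $(\log\log d)^2$. The lower bounds extend to KL $k$-means and to minimum entropy impurity, while our algorithm is for the minimax criterion only. Removing the doubly logarithmic factors, and replacing Gap-ETH by ETH, are natural next questions.

## Appendix A. Proofs of the Auxiliary Lemmas

**Proof of Lemma 5.** Write each variable as a sum of $g=3t\kappa+1$ *shares* in $\mathbb F$. A clause is the equation $\prod_{l=1}^3(x_l-b_l)=0$, where $b_l\in\{0,1\}$ is the value that satisfies its $l$th literal. Absorb $b_l$ into the first share and expand the product. This gives $g^3$ terms, each depending on at most three shares.

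Give the clause a $g^3\times g$ matrix. Its row sums should equal these terms, and its column sums should be zero. The wires of the clause are copies of the shares of its variables, the matrix entries, and the partial sums along rows and columns.

The checks enforce the recurrences for the partial sums, the final sums, and the equality of copies of a share. Each involves at most four wires. If the checks hold, summing the matrix in two ways shows that the product is zero. Setting a variable to true exactly when its shares sum to $1$ proves (c).

Given $I$, *mark* the row of each entry or row partial sum in $I$, and the column of each column partial sum in $I$. To sample $\mathsf S_I$, choose all shares uniformly. Then choose each matrix uniformly subject to its marked sums, and output the wires in $I$. Each matrix has an unmarked row and an unmarked column, so these constraints are feasible. This proves (a).

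For (b), share a satisfying assignment uniformly, and choose each matrix uniformly subject to all its sums. Any filling of the marked lines that has the correct marked sums extends to the whole matrix. Indeed, the remaining rectangle is nonempty, and its required row sums and column sums have the same total. By linearity, the marked lines are uniform subject to the marked sums.

The law on $I$ therefore depends on at most $3t\kappa<g$ shares of each variable. These shares are independent and uniform, so the law is $\mathsf S_I$. ∎

**Proof of Lemma 6.** Put
$$\lambda=1+\eta/4,\qquad \theta=\tfrac14q^{-2M}(\eta/32)^{C_0},\qquad d_0=C_0q^{2M}/\theta^2.$$
None of these depends on $B$.

**• The maps.** Choose the $T_j$ independently and uniformly. As $B\to\infty$, they are all surjective with probability $1-o(1)$. Part (a) fails with probability at most $2^Mq^{bB}q^{-(b+1)B}=o(1)$.

Let $R_j\subseteq\Sigma^*$ be the space of linear functionals that factor through $\pi_j$. We claim that, with probability $1-o(1)$,
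$$\sum_j\dim(W\cap R_j)\le\lambda\dim W\qquad\text{for all subspaces }W\subseteq\Sigma^*\text{ with }\dim W\le d_0.\tag{5}$$

First consider functionals of the query alone. The row space of $T_j$ contains a given subspace of dimension $e_j$ with probability at most $q^{-(b-2)Be_j}$. There are at most $q^{bB\dim W}$ choices of $W$, and the number of choices of subspaces within $W$ does not depend on $B$. Since $\lambda(b-2)\ge b$, a union bound proves the claim in this case.

For general $W$, let $W_1$ be its projection to the query coordinates, and let $W_0$ be the kernel of this projection. Then $\dim(W\cap R_j)$ is at most $\dim(W_1\cap\operatorname{row}T_j)$, plus one if $W_0$ contains the functional $a_j$. The latter happens for at most $\dim W_0$ indices. This proves (5).

**• An entropy inequality.** For a random symbol $X$ and a subspace $W\subseteq\Sigma^*$, put $D_X(W)=\dim W-H(X|_W)$, with entropy in base $q$. Suppose that subspaces $E_j\subseteq R_j$ span a space $E$ of dimension at most $d_0$. Then
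$$\sum_jD_X(E_j)\le\lambda D_X(E).\tag{6}$$
This is a finite Brascamp–Lieb inequality (see Bennett and Jeong, 2022). We include a proof by the doubling argument of Geng and Nair (2014).

Among random variables on $\Sigma/E^\perp$, maximize $\Phi(X)=\lambda H(X)-\sum_jH(X|_{E_j})$. Take a maximizer $X$ of largest entropy, and an independent copy $X'$. The chain rule, and the fact that conditioning reduces entropy, give
$$2\Phi(X)\le\Phi(X+X')+\Phi(X\mid X+X'),$$
where the last term is averaged over the conditional laws. So $X+X'$ is also a maximizer, and $H(X+X')=H(X)$.

Thus the law of $X$ is invariant under differences of its support. Since $q$ is prime, $X$ is uniform on a coset of $W^\perp$ for some subspace $W\subseteq E$. For this $X$, inequality (6) is exactly (5).

**• Choosing the rows.** Let $X_l$ be uniform on $A_l$. By Parseval's identity, its squared Fourier coefficients sum to at most $q^{2M}$. Let $E_j$ be spanned by the functionals in $R_j$ at which some $X_l$ has a coefficient of absolute value at least $\theta$. Together these spaces span at most $d_0$ dimensions. By (6),
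$$\sum_jD_{X_l}(E_j)\le\lambda\operatorname{def}(A_l)\le(\nu-\eta/2)M.$$

For each $l$, therefore, at least $\eta M/8$ indices $j$ satisfy $D_{X_l}(E_j)\le\nu-\eta/4$. It follows that at least $\eta M/16$ indices $j$ satisfy this for at least $\eta C_0/16$ values of $l$. Fix such a $j$, and retain only these $l$.

Let $f_l$ be the density of $\pi_jX_l$ with respect to the uniform measure. Let $f'_l$ be its average over cosets of $E_j^\perp$, so that $E[f'_l\log_qf'_l]\le\nu-\eta/4$. We have $x\ln x\ge-1$, and we may assume $\ln q\ge16/\eta$. Hence the set $\{f'_l\le q^{\nu-\eta/8}\}$ has $f'_l$-mass at least $\eta/32$. Conditioning on this set gives a density $g_l$ which, for large $q$, satisfies
$$g_l\le(32/\eta)f'_l,\qquad g_l\le q^\nu/4.$$

**• Finding the subspace.** Call a hyperplane through the origin *heavy* for $l$ if its $g_l$-mass exceeds $2/3$. Every subspace of codimension $\nu$ has mass at most $1/4$. So each $l$ has at most one heavy hyperplane, and has none if $\nu=1$.

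If some hyperplane $H$ is heavy for at least half of the retained indices, retain only those. Otherwise let $H$ be the whole space. In both cases $H$ has codimension less than $\nu$.

Let a bar denote the average of a density under multiplication by nonzero scalars. If the kernel of a functional $\zeta\ne0$ has $g_l$-mass $x$, then the coefficient of $\bar g_l$ at $\zeta$ is $(qx-1)/(q-1)$. This is positive if the kernel is heavy, and has absolute value at most $2/3$ otherwise.

Consider the Fourier expansion of the convolution of the retained $\bar g_l$, at a point of $H$. The functionals in $H^\perp$ contribute at least $1$. For every other functional, at least $\eta C_0/32$ factors have absolute value at most $2/3$. Apply the Cauchy–Schwarz inequality and Parseval's identity to two fixed factors. The total contribution of these functionals is then at most $q^2(2/3)^{\eta C_0/32-2}\le1/2$ in absolute value.

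So this convolution is at least $1/2$ on $H$. Consequently the convolution of the $\bar f'_l$ is at least $\frac12(\eta/32)^{C_0}$ on $H$.

The convolution of the $\bar f_l$ differs from it only at functionals outside $E_j$. There, one factor is at most $\theta$, and two others are controlled by Parseval's identity. The pointwise difference is thus at most $\theta q^{2M}=\frac14(\eta/32)^{C_0}$.

Hence the convolution of the $\bar f_l$ is positive on $H$. Every element of $H$ is therefore a linear combination of vectors $\pi_j(y_l)$ with $y_l\in A_l$. ∎

**Proof of Lemma 7.** Put $L=\lceil\log_2s\rceil+1$, $g=\lfloor\xi s/(8L)\rfloor$ and $\beta=g/s$. Take an expander of degree $\Delta=O(\log^2s)$ whose nontrivial normalized eigenvalues have absolute value at most $\beta/16$. The mixing lemma gives
$$\Big|\frac{e(X,Y)}{\Delta}-\frac{|X||Y|}{s}\Big|\le\frac{\beta}{16}\sqrt{|X||Y|}.\tag{7}$$

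Divide the highest $Lg$ vertices of the ordered set into layers $V_1<\dots<V_L$ of size $g$. Put $V'_1=V_1$. Let $V'_{i+1}$ consist of the vertices of $V_{i+1}$ with at least $\beta\Delta/4$ neighbors in $V'_i$. If $|V'_i|\ge g/2$, then (7) gives $|V_{i+1}\setminus V'_{i+1}|\le g/16$. Thus every $V'_i$ has at least $g/2$ vertices.

Let $X\subseteq V'_{i+1}$ be nonempty, and let $Y$ be its neighborhood in $V'_i$. By (7),
$$\frac{\beta|X|}{4}\le\frac{|X||Y|}{s}+\frac{\beta}{16}\sqrt{|X||Y|},$$
so $|Y|\ge\min\{g/8,4|X|\}$. Starting from one vertex of $V'_L$, we therefore reach a set $Y$ of at least $g/8$ vertices within some layer.

By (7), at most $g/32$ vertices have no neighbor in $Y$. One more step reaches all the other vertices of the ordered set that lie below $V_1$. Their number is at least $(1-\xi/8)s-\xi s/8-g/32\ge(1-\xi/2)s$. ∎
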